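# The Price of a Single Question Level in Adaptive Grading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluator asks questions of chosen difficulty and must place a candidate's ability in the right grade with probability at least $1-\delta$. Bassamboo, Deep, Juneja and Zeevi showed that, as $\delta\to0$, two difficulty levels per candidate always suffice, and that one suffices for logit responses. We study how far the second statement extends. Suppose that the Kullback–Leibler information of a question is unimodal in its difficulty, with ordered peaks. Then the best single-level test is longer than the best test by at most an explicit factor $C^*\approx4.0808$, and we construct response functions showing that this constant is sharp. Under an additional supermodularity condition, the sharp constant is exactly $4$. Without the shape condition there is no finite bound, even for log-concave noise. We also prove that one level is exactly optimal for probit responses, and that this property fails when any positive guessing probability is added to the logit model.

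## 1 Introduction

**Problem overview.** A candidate of unknown ability $p$ answers a question of difficulty $x$ correctly with probability $h(x,p)$. The evaluator chooses questions sequentially until it can announce the grade interval that contains $p$.

Bassamboo, Deep, Juneja and Zeevi [1] found the least expected test length as the error probability $\delta$ tends to zero. Their optimal design uses at most two difficulty levels, because the evaluator must rule out two neighbouring grades. They also proved that one level is enough for the logit family
$$h(x,p)=\frac{g(p)}{g(p)+k(x)}.\tag{1}$$
For other response functions with unimodal information curves, they identified the loss from using one level with a duality gap. They did not bound this gap or exhibit a response function for which it is positive.

We call the ratio of the two test lengths the *price* of a single level, and we determine how large it can be.

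**Main contributions.** The results are as follows.

| Response functions | Worst-case price | Reference |
|---|---|---|
| Logit | $1$ | [1] |
| Probit | $1$ | Theorem 5 |
| Logit with any positive guessing probability | greater than $1$ | Proposition 6 |
| Unimodal information with ordered peaks, and supermodular | exactly $4$ | Theorem 3 |
| Unimodal information with ordered peaks | exactly $C^*\approx4.0808$ | Theorem 2 |
| Location models with log-concave noise | $\infty$ | Proposition 4 |

The two sharp constants are the main results. For two arbitrary unimodal curves, the duality gap is unbounded. The bounds come from applying unimodality to the divergences *between the two grade boundaries*, which do not appear in the design problem. For the same reason, the matching examples must control the information curve of every pair of abilities. We obtain them from a differential equation and from a perturbation argument.

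The probit result follows from a concavity property of the divergence between two thresholded Gaussians. The same approach gives a very short proof of the logit theorem of [1].

**Organization of the paper.** After a review of the literature, Section 2 defines the price and relates it to $\delta$-correct algorithms. Section 3 states the sharp bounds, and Section 4 treats specific response functions. Appendix A proves the results, and Appendix B proves the supporting lemmas.

**Related literature.** The closest work is [1], and all comparisons are with its arXiv version. Its max-min problem descends from Chernoff [5], and its lower bound uses the change of measure in [9]. Item selection by Kullback–Leibler information appears in psychometrics in [4, 6]. Kim, Ahn and Min [11] study a version of the problem in which ability is estimated to a given margin. Balsubramani [2, Appendix B.9] finds numerically, for a bank of assessment items with differing parameters, an ability at which Chernoff's design mixes two items.

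Reduction to a few support points is classical for designs based on Fisher information; see [13]. We know of no earlier universal bound on the price of a single level, and of no earlier proof of the probit result.

Three of our tools are borrowed. The pilot-and-test procedure in Proposition 1 follows Kiefer and Sacks [10]. Comparing a log-concave function with an exponential by counting crossings is a standard method; see [8]. Convexity of the normal hazard rate is due to Sampford [12].

## 2 Lower bounds for single-level algorithms

Difficulties range over $\mathcal X=[\underline x,\overline x]$ and abilities over a compact interval $\mathcal P$. Both can be translated into the positive half-line, where [1] places them. Finitely many thresholds in the interior of $\mathcal P$ divide it into grades. The following is Assumption 2.1 of [1], and it holds throughout.

**Assumption R (regularity).** The function $h:\mathcal X\times\mathcal P\to(0,1)$ is continuously differentiable, strictly decreasing in $x$ and strictly increasing in $p$.

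An algorithm asks questions $X_1,X_2,\ldots$, stops at a time $\tau$ and announces a grade. It is *$\delta$-correct* if, at every ability other than a threshold, $\tau$ has finite mean and the grade is wrong with probability at most $\delta$.

Let $d(q|r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}$. For $p$ between consecutive thresholds $u_1<u_2$, put
$$f_j(x)=d\big(h(x,p)\,|\,h(x,u_j)\big),\qquad j=1,2,$$
and define
$$v_1=\max_{x\in\mathcal X}\min_j f_j(x),\qquad v_2=\max_\nu\min_j\int f_j\,d\nu,\qquad \Gamma=\frac{v_2}{v_1}.$$
Here $\nu$ ranges over probability measures on $\mathcal X$. In the lowest and highest grades one of the $f_j$ is absent, and $\Gamma=1$.

We use two facts from [1, Section 2]. First, a measure on at most two points attains $v_2$. Second, every $\delta$-correct algorithm satisfies
$$E_p\sum_{t\le\tau}f_j(X_t)\ge\log\frac1{2.4\delta},\qquad j=1,2.\tag{2}$$
Hence $E_p\tau\ge v_2^{-1}\log(1/(2.4\delta))$. In the notation of [1], $m^*=1/v_2$.

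**Definition.** A family of algorithms indexed by $\delta$ is *single-level at $p$* if there is a level $x(p)$ such that, for every $\epsilon>0$,
$$E_p\,\#\{t\le\tau:|X_t-x(p)|>\epsilon\}=o(\log(1/\delta)).$$

The level may depend on the candidate, and the algorithm may explore in order to find it.

**Proposition 1.**

*(a) Every $\delta$-correct family that is single-level at $p$ satisfies*
$$\liminf_{\delta\to0}\frac{E_p\tau}{\log(1/\delta)}\ge\frac1{v_1}=\Gamma m^*.$$

*(b) Some $\delta$-correct family has $E_p\tau/\log(1/\delta)\to1/v_2$ at every $p$ other than a threshold. Under Assumption U below, some $\delta$-correct family is single-level and has limit $1/v_1$ at every such $p$.*

Thus $\Gamma$ is the price of a single level. Part (b) needs no condition on the shape of the likelihood.

## 3 The worst-case price of a single level

**Assumption U (unimodality with ordered peaks).** For all $p\ne u$ in $\mathcal P$ there is a point $x^*(p,u)\in\mathcal X$ such that $x\mapsto d(h(x,p)|h(x,u))$ has positive derivative on $(\underline x,x^*(p,u))$ and negative derivative on $(x^*(p,u),\overline x)$. Moreover,
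$$x^*(p,u)\le x^*(p,u')\quad\text{whenever }u<p<u'.$$

This is implied by Assumption 4.1 of [1], under which the structural results of that paper are developed. That assumption also requires the curves to be twice differentiable and $x^*$ to be increasing in both arguments.

For $\Delta>0$, let
$$N_\Delta=\frac{\Delta}{1-e^{-\Delta}},\qquad D_\Delta=\Delta(N_\Delta-1),\qquad V_\Delta=N_\Delta-1-\log N_\Delta,$$
and define
$$R(\Delta)=\frac{D_\Delta N_\Delta}{V_\Delta(D_\Delta+N_\Delta-V_\Delta)},\qquad C^*=\sup_{\Delta>0}R(\Delta).$$
Lemma 10 shows that $4.080<C^*\le4.085$. Numerically, $C^*\approx4.0808$, attained near $\Delta=1/4$.

**Theorem 2 (Sharp price under unimodality).**

*(a) Under Assumption U, $\Gamma\le C^*$ for all $u_1<p<u_2$.*

*(b) For every $\epsilon>0$ there are a smooth response function satisfying Assumption U and abilities $u_1<p<u_2$ with $\Gamma>C^*-\epsilon$.*

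The next condition is part of Assumption 3.2 of [1]. It says that the same answers to harder questions indicate a higher ability.

**Assumption S (supermodularity).** The function $h$ is twice continuously differentiable, with $\partial_x\partial_p\log h\ge0$ and $\partial_x\partial_p\log(1-h)\ge0$.

**Theorem 3 (Sharp price under supermodularity).**

*(a) Under Assumptions U and S, $\Gamma\le4$ for all $u_1<p<u_2$.*

*(b) For every $\epsilon>0$ there are a smooth response function satisfying Assumptions U and S and abilities $u_1<p<u_2$ with $\Gamma>4-\epsilon$. Its peaks are strictly increasing in both arguments, so it satisfies Assumption 4.1 of [1] in full.*

The number $4$ has a simple explanation. When the three success probabilities are close, divergence behaves like squared distance. At the level where $f_1=f_2$, the divergence between the two boundaries is then about $4v_1$. Unimodality prevents this divergence from growing on both sides of that level, and it dominates $f_1$ and $f_2$. The excess of $C^*$ over $4$ comes from the asymmetry of the divergence when correct answers are rare.

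Some shape condition is necessary. Call $h(x,p)=F(p-x)$ a *log-concave location model* if $F$ is a smooth distribution function with $(\log F)''<0$ and $(\log(1-F))''<0$ everywhere. Such a model is supermodular and has a strictly concave log-likelihood. It satisfies Assumptions 2.1, 3.1 and 3.2 of [1], which are all the hypotheses of the algorithmic theorem there.

**Proposition 4.** *The price $\Gamma$ is unbounded over log-concave location models, even when the density $F'$ is symmetric and log-concave.*

## 4 Structural insights

### 4.1 When one level suffices

For fixed $p$, index the questions by the success probability $q=h(x,p)$. Suppose that $d(h(x,p)|h(x,u))$ is concave in $q$ for every $u$. Given a design $\nu$, choose $x$ with $h(x,p)=\int h(\cdot,p)\,d\nu$. By Jensen's inequality, this one level is at least as informative as $\nu$ against every alternative $u$ simultaneously. In particular, $\Gamma=1$.

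For the family (1), with $s=\log(g(u)/g(p))$, the divergence equals
$$\log(1-q+qe^s)-qs.$$
This is concave in $q$, which recovers the single-level optimality proved in [1].

The probit model has the same property. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 5 (Single-level optimality for probit).** *For every $s\ne0$, the function*
$$q\mapsto d\big(q\,|\,\Phi(\Phi^{-1}(q)+s)\big)$$
*is strictly concave on $(0,1)$. Consequently, if $h(x,p)=\Phi(g(p)-k(x))$ with $g$ and $k$ strictly increasing, then $\Gamma=1$ and every optimal design is a point mass.*

### 4.2 When two levels are needed

Write $\operatorname{expit}(z)=1/(1+e^{-z})$, with inverse $\operatorname{logit}$. The logit model with guessing probability $c$ and slipping probability $c'$ [3] is
$$h(x,p)=c+(1-c-c')\operatorname{expit}(p-x),\qquad c,c'\ge0,\quad c+c'<1.\tag{3}$$

**Proposition 6.**

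*(a) Every model (3) satisfies Assumption U, so its price is at most $C^*$.*

*(b) For $c'=0$ and every $c\in(0,1)$, there are $\mathcal X$ and $u_1<p<u_2$ with $\Gamma>1$.*

*(c) The supremum of $\Gamma$ over the models (3) is at least $2$.*

Two levels can be necessary even when all the assumptions of [1] hold together. Our example is a skew-logistic law [7].

**Proposition 7.** *Let $F^{-1}(q)=\frac1{100}\log q-\log(1-q)$ and $h(x,p)=F(p-x)$. For suitable $\mathcal X$, $\mathcal P$ and $u_1<p<u_2$, this model satisfies Assumptions 2.1, 3.1, 3.2 and 4.1 of [1], and $\Gamma>1$.*

**Remark.** We do not determine the worst case in three other classes. It lies in $[4,C^*]$ under Assumption 4.1 of [1] without supermodularity, in $[2,C^*]$ for the models (3), and in $(1,4]$ under all the assumptions of [1] together. In particular, the examples in Theorems 2 and 3 are not claimed to have quasi-concave likelihoods.

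## Appendix A: Proofs of the main results

**Preamble.** One identity is used several times. Let $\sigma(t)=\sinh(t/2)/(t/2)$, so that $\sigma\ge1$. For differentiable functions $q(x),r(x)$ with values in $(0,1)$, put
$$A_q=\frac{-q'}{\sqrt{q(1-q)}},\qquad A_r=\frac{-r'}{\sqrt{r(1-r)}},\qquad \Delta=\operatorname{logit}r-\operatorname{logit}q.$$
We have $\partial_qd=-\Delta$, $\partial_rd=(r-q)/(r(1-r))$ and $r-q=2\sinh(\Delta/2)\sqrt{q(1-q)r(1-r)}$. Therefore
$$\frac{d}{dx}\,d(q|r)=\sqrt{q(1-q)}\;\Delta\,\big(A_q-\sigma(\Delta)A_r\big).\tag{4}$$

### Proof of Proposition 1

(a) Choose $j$ with $f_j(x(p))\le v_1$. The function $f_j$ is bounded and continuous. For every $\epsilon>0$, (2) therefore gives
$$\log\frac1{2.4\delta}\le(v_1+\epsilon)E_p\tau+o(\log(1/\delta)).$$

(b) Fix $i\in\{1,2\}$ and put $L_k=k(1+\log(1/\delta))$. Run rounds $k=1,2,\ldots$, each with fresh data.

1. Ask $\lceil\sqrt{L_k}\rceil$ questions at $\underline x$. Let $\hat p\in\mathcal P$ make $h(\underline x,\hat p)$ closest to the observed success frequency.
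2. Draw at most $\lceil L_k^2\rceil$ further questions independently from a design attaining $v_i$ at $\hat p$.
3. Using only the answers in step 2, track the log-likelihood ratio of $\hat p$ against each threshold bounding its grade. Stop and announce that grade as soon as these ratios are all at least $L_k$.

If the grade of $\hat p$ is wrong, one of its thresholds $u$ lies between $p$ and $\hat p$. The mean of a one-step likelihood ratio of $\hat p$ against $u$ is affine in the true success probability. It equals $1$ at ability $u$ and increases in the direction of $\hat p$, so it is at most $1$ at $p$. The likelihood ratio is thus a nonnegative supermartingale. By Ville's inequality, the total error probability is at most $\sum_ke^{-L_k}\le\delta$.

Fix $p$ and a small $\epsilon>0$. If $\hat p$ lies in a small enough neighbourhood of $p$, uniform continuity shows that each log-likelihood ratio has drift at least $v_i-\epsilon$. Its increments are bounded. Apply Hoeffding's inequality in steps 1 and 2. Except with probability $Ce^{-c\sqrt{L_k}}$, the estimate lies in that neighbourhood and step 2 stops within $\lceil L_k/(v_i-2\epsilon)\rceil$ questions. Here $C,c>0$ do not depend on $k$ or $\delta$.

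The exceptional events contribute $O(\sum_kL_{k+1}^2e^{-c\sqrt{L_k}})$ to $E_p\tau$. This is finite and tends to zero with $\delta$. Hence $\limsup E_p\tau/\log(1/\delta)\le1/v_i$.

Under Assumption U, $\min(f_1,f_2)$ has a unique maximizer, which is therefore continuous in $p$ within a grade. The family with $i=1$ is then single-level at $p$. The matching lower bounds are (a) and (2). $\square$

### Proof of Theorems 2(a) and 3(a)

We need the following inequalities, proved in Appendix B.

**Lemma 8.** *Let $0<a<q<b<1$ satisfy $d(q|a)=d(q|b)=v$, and put $D=d(b|a)$.*

*(i) $\min\{d(b|a),d(a|b)\}\le4v$.*

*(ii) If $N=\log\frac1{1-b}$, then $DN\le C^*v(D+N-v)$.*

*(iii) If $N=\log\frac{1-q}{1-b}$, then $DN\le4v(D+N-v)$.*

Let $x_j^*=x^*(p,u_j)$. If $f_1(x_2^*)\ge f_2(x_2^*)$, then $v_1\ge\max f_2\ge v_2$ and $\Gamma=1$. The same holds with the indices exchanged.

Otherwise $x_1^*<x_2^*$, and the curves cross at some $x_0\in(x_1^*,x_2^*)$. Put $v=f_1(x_0)=f_2(x_0)\le v_1$. Let $a,q,b$ be the success probabilities of $u_1,p,u_2$ at $x_0$.

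For Theorem 2, take $C=C^*$ and $N$ as in Lemma 8(ii). For Theorem 3, take $C=4$ and $N$ as in Lemma 8(iii). In both cases,
$$f_1(x)\le v,\qquad f_2(x)\le\log\frac{1-h(x,p)}{1-h(x,u_2)}\le N\qquad(x\ge x_0).\tag{5}$$
In the first case the last inequality holds because $h(x,u_2)\le b$. In the second it holds because Assumption S makes the logarithm non-increasing in $x$. We show that $v_2\le Cv$.

Introduce the divergences between the boundaries,
$$g_1(x)=d(h(x,u_2)|h(x,u_1)),\qquad g_2(x)=d(h(x,u_1)|h(x,u_2)).$$
Both are unimodal, and $f_j\le g_j$. By (4), $g_1'(x_0)$ has the sign of $\sigma A_a-A_b$, and $g_2'(x_0)$ has the sign of $A_a-\sigma A_b$. Here $A_a,A_b\ge0$ and $\sigma\ge1$. Hence
$$g_2'(x_0)>0\ \Longrightarrow\ g_1'(x_0)>0.\tag{6}$$

**Case 1: $g_1'(x_0)\ge0\ge g_2'(x_0)$.** By unimodality, $f_j(x_j^*)\le g_j(x_j^*)\le g_j(x_0)$ for both $j$. Lemma 8(i) gives $v_2\le4v$.

**Case 2: $g_2'(x_0)>0$.** By (6), both $g_1$ and $g_2$ increase on $[\underline x,x_0]$. If $D\le Cv$, then $v_2\le f_1(x_1^*)\le D\le Cv$.

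Suppose that $D>Cv$. Then $d(a|b)\le4v$ by Lemma 8(i). Put $\mu=D/(Cv)-1>0$. The function
$$t\mapsto d(t|h(x,u_1))+\mu\,d(t|h(x,u_2))$$
is convex, so its maximum over $[h(x,u_1),h(x,u_2)]$ is at an endpoint. For $x\le x_0$ this gives
$$f_1(x)+\mu f_2(x)\le\max\{g_1(x),\mu g_2(x)\}\le\max\{D,4\mu v\}=D.$$
For $x\ge x_0$, (5) gives $f_1(x)+\mu f_2(x)\le v+\mu N\le D$. The last inequality is a rearrangement of $DN\le Cv(D+N-v)$. Integrating against any design yields $v_2\le D/(1+\mu)=Cv$.

**Case 3: $g_1'(x_0)<0$.** Replace $h$ by $1-h(-x,-p)$. This preserves Assumptions R, U and S and the values $v,v_1,v_2$. It turns Case 3 into Case 2. $\square$

### Proof of Theorem 2(b)

The construction rests on the following lemma, proved in Appendix B.

**Lemma 9.** *Let $b\in(0,1)$, and let $0<r_1<r_2<b$ be smooth functions on $\mathcal X$. Suppose that $r_1$, $r_2$ and $d(r_2|r_1)$ have strictly negative derivatives. Then there are smooth response functions satisfying Assumptions R and U, and abilities $u_1<p<u_2$, for which $h(\cdot,u_1)$, $h(\cdot,p)$ and $h(\cdot,u_2)$ are arbitrarily close to $r_1$, $r_2$ and $b$ in the uniform norm.*

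Fix $a,q,b,v,D$ and $N=-\log(1-b)$ as in Lemma 8. For small $\eta>0$, take $\mathcal X=[\eta,b-\eta]$ and write $s=b-x$. We shall approximate the pair of information curves
$$\varphi(s)=\begin{cases}v,&s\le q,\\ d(s|a),&s\ge q,\end{cases}\qquad\text{and}\qquad d(s|b).\tag{7}$$

For $t>0$, let $a(s,t)<s$ solve $d(s|a(s,t))=t$, and put $\alpha(s,t)=\operatorname{logit}s-\operatorname{logit}a(s,t)$. Both functions are smooth. The function $\varphi$ solves
$$\varphi'=\mathbf 1_{\{s>q\}}\,\alpha(s,\varphi),\qquad\varphi(q)=v.$$
Replace the indicator by $\operatorname{expit}(n(s-q))$, which converges to it in $L^1$. By Gronwall's inequality, for large $n$ the solution $\varphi_n$ exists on $[\eta,b-\eta]$, and it converges uniformly to $\varphi$.

Set $r_2=s$ and $r_1=a(s,\varphi_n(s))$. Differentiating $d(s|r_1)=\varphi_n(s)$ gives
$$\varphi_n'=\alpha-\frac{s-r_1}{r_1(1-r_1)}\frac{dr_1}{ds}.$$
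Since $0<\varphi_n'<\alpha$, we have $dr_1/ds>0$. As functions of $x$, the curves $r_1,r_2$ therefore satisfy the hypotheses of Lemma 9. It follows that the pair (7) is a uniform limit of pairs $(f_1,f_2)$ arising under Assumption U. Both $v_1$ and $v_2$ are continuous under such limits.

For the pair (7), $v_1=v$. Its values at the two ends of $\mathcal X$ tend to $(D,0)$ and $(v,N)$ as $\eta\to0$. Giving the second end weight $D/(D+N-v)$ makes both limiting averages equal to $DN/(D+N-v)$. Hence
$$\sup\Gamma\ge\frac{DN}{v(D+N-v)}.$$

Finally, fix $\Delta>0$ and take $b=\lambda N_\Delta$ and $a=be^{-\Delta}$, with $\lambda\to0$. The balancing point is
$$q=\frac{\log((1-a)/(1-b))}{\operatorname{logit}b-\operatorname{logit}a}\sim\lambda.$$
Thus $(v,D,N)/\lambda\to(V_\Delta,D_\Delta,N_\Delta)$, and $\sup\Gamma\ge R(\Delta)$. $\square$

### Proof of Theorem 3(b)

Fix a smooth non-increasing function $\xi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a large integer $n$, let
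$$\psi=2\phi+n^{-2}\xi,\qquad\Psi(z)=\int_0^z\psi.$$
Then $\psi>0$, $z\psi'(z)<0$ for $z\ne0$, and $\psi''(0)<0$.

Take $\mathcal P=[-n-1,n^3+1]$ and $\mathcal X=[-n-2,n^3+2]$. Choose $M>2\max|\psi'/\psi|$, with the maximum over $\mathcal P-\mathcal X$. Define
$$\operatorname{logit}h(x,p)=-Mx+2\epsilon\cosh(Mx/2)\,\Psi(p-x),$$
where $\epsilon>0$ is small in terms of $n$ and $M$. Assumption R then holds.

**Supermodularity.** As $\epsilon\to0$, we have in $C^1$
$$\epsilon^{-1}\partial_p\log h\to e^{Mx/2}\psi(p-x),\qquad\epsilon^{-1}\partial_p\log(1-h)\to-e^{-Mx/2}\psi(p-x).$$
Both limits have positive $x$-derivative by the choice of $M$. So Assumption S holds for small $\epsilon$.

**Unimodality and monotone peaks.** Taylor's formula gives
$$d(\operatorname{expit}y\,|\operatorname{expit}(y+t))=t^2\int_0^1(1-\theta)\operatorname{expit}'(y+\theta t)\,d\theta.\tag{8}$$
Also, $\operatorname{expit}'(-Mx)=1/(4\cosh^2(Mx/2))$. Therefore
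$$d(h(x,p)|h(x,u))=\tfrac12\epsilon^2(u-p)^2E_\epsilon(x,p,u)^2.$$
Here $E_\epsilon$ is positive and jointly smooth in $(\epsilon,x,p,u)$, including at $\epsilon=0$ and at $p=u$, and
$$E_0=\int_0^1\psi(p-x+\theta(u-p))\,d\theta.$$

Put $H_\epsilon=\partial_xE_\epsilon$. The function $H_0$ is positive at $\underline x$ and negative at $\overline x$. For $p\ne u$ it equals $(\psi(p-x)-\psi(u-x))/(u-p)$. At a zero, $x$ thus lies strictly between $p$ and $u$, and
$$\partial_pH_0=\frac{\psi'(p-x)}{u-p}>0,\qquad\partial_uH_0=-\frac{\psi'(u-x)}{u-p}>0.$$
For $p=u$ the only zero is $x=p$, where both derivatives equal $-\psi''(0)/2>0$. At every zero, translation invariance gives $\partial_xH_0=-\partial_pH_0-\partial_uH_0<0$.

By compactness, for small $\epsilon$ the same strict inequalities hold at the endpoints and at all zeros of $H_\epsilon$. Each information curve therefore has exactly one critical point, an interior maximum. By the implicit function theorem, this point is strictly increasing in $p$ and in $u$.

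**The price.** Take $u_1=-n$, $p=0$ and $u_2=n^3$. As $\epsilon\to0$, $2f_j/\epsilon^2\to I_j^2$ uniformly, where
$$I_1(x)=\int_{-n-x}^{-x}\psi,\qquad I_2(x)=\int_{-x}^{n^3-x}\psi.$$
We have $I_1\le1+1/n$ for $x\ge0$, and $I_2\le1+1/n^2$ for $x\le0$. The limit of $2v_1/\epsilon^2$ is therefore at most $(1+1/n)^2$.

On the other hand, $I_1(-n/2)\ge2-o(1)$ as $n\to\infty$, and $I_2(n^3)\ge n$. Give weight $4/n^2$ to the level $n^3$ and the remaining weight to $-n/2$. This shows that the limit of $2v_2/\epsilon^2$ is at least $4-o(1)$. $\square$

### Proof of Proposition 4

Let $F$ be the distribution function of $U+\epsilon Z$, where $U$ is uniform on $[0,1]$ and $Z$ is an independent standard normal. Its density is smooth, symmetric and log-concave. Because of its Gaussian tails, $(\log F')'$ is not constant on any half-line. Hence
$$F'(z)=\int_{-\infty}^z(\log F')'F'>(\log F')'(z)\,F(z).$$
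This says that $(\log F)''<0$. By symmetry, $(\log(1-F))''<0$.

Take $p=0$, $u_1=-1/4$, $u_2=1/4$ and $z=-x\in[0,1]$. For $z\le1/2$ we have $f_2\le-\log(1-F(3/4))$. For $z\ge1/2$ we have $f_1\le-\log F(1/4)$. So $v_1\le\log4+o(1)$ as $\epsilon\to0$.

However, $f_1\to\infty$ at $z=1/8$, and $f_2\to\infty$ at $z=7/8$. Mixing these levels equally shows that $v_2\to\infty$. $\square$

### Proof of Theorem 5

By the symmetry $q\mapsto1-q$, assume $s>0$. Let $\rho=\phi/(1-\Phi)$ be the normal hazard rate, and put
$$w(z)=(\operatorname{logit}\Phi)'(z)=\rho(z)+\rho(-z).$$
By Lemma 11 in Appendix B, $\rho'>0$ and $0<\rho''\le2/(3\sqrt3)$. Thus $w$ is even, and
$$0<w''\le\frac4{3\sqrt3},\qquad zw'(z)\ge0,\qquad w\ge w(0)>1.\tag{9}$$

Write $q=\Phi(z)$, $y=z+s$, $r=\Phi(y)$ and $f(q)=d(q|r)$. Then
$$f'(q)=\frac{(r-q)w(y)}{\phi(z)}-\int_z^yw.$$
A second differentiation gives $-\phi(z)^2f''(q)=T(z,y)$, where
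$$T=w(y)\big[\phi(z)-\phi(y)-z(r-q)\big]-(r-q)w'(y)+\phi(z)\big[w(y)-w(z)\big].$$

Now treat $z$ and $y$ as independent variables. We have
$$\partial_yT=w'(y)\big[2\phi(z)-2\phi(y)-z(r-q)\big]+(y-z)\phi(y)w(y)-(r-q)w''(y).$$
Both $T$ and $\partial_yT$ vanish on $z=y$. Integrating twice, it suffices to prove that, for $z\le y$,
$$W(z,y):=-\partial_z\partial_yT=w'(y)\big[z\phi(z)+r-q\big]+\phi(y)w(y)-\phi(z)w''(y)>0.$$

Observe that
$$\partial_zW=z\phi(z)\big[w''(y)-zw'(y)\big].$$
Since $w''(y)>0$, the only local minimum of $W(\cdot,y)$ on $\mathbb R$ is at $z=0$. So we need only check $z=-\infty$, $z=y$ and $z=0$.

Using $w\Phi=\rho$ and (9),
$$W(-\infty,y)=\rho'(y)>0,\qquad W(y,y)=\phi(y)\big[w(y)+yw'(y)-w''(y)\big]>0.$$
Next, $w(y)(\Phi(y)-\frac12)=\frac12(\rho(y)-\rho(-y))$, and $\rho'(|y|)\ge\rho'(0)=2/\pi$. Therefore
$$W(0,y)=\frac{\rho'(y)+\rho'(-y)}2-\phi(0)w''(y)>\frac1\pi-\frac4{3\sqrt{6\pi}}>0.$$
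Hence $f''<0$. The claims about designs follow from the strict form of Jensen's inequality, as in Section 4.1. $\square$

### Proof of Proposition 6

(a) Write (3) as $F(z)$ with $z=p-x$, and put
$$w=(\operatorname{logit}F)'=\frac{(1-c-c')e^z}{(c+(1-c')e^z)(1-c+c'e^z)}.$$
The function $w$ is log-concave, and $F'$ is strictly log-concave. With $q=F(z)$ and $r=F(z+s)$,
$$\frac{\partial_z\,d(q|r)}{F'(z)w(z+s)}=\int_0^s\left[\frac{F'(z+\theta)}{F'(z)}-\frac{w(z+\theta)}{w(z+s)}\right]d\theta.$$
For either sign of $s$, the right side is strictly decreasing in $z$. This proves unimodality.

To order the peaks, fix $q$ and write the same derivative as
$$\partial_z\,d(q|r)=(\operatorname{logit}r-\operatorname{logit}q)\,(\Omega(r)-\Omega(q)),$$
where
$$\Omega(r)=\frac{(1-c/r)(1-c'/(1-r))}{1-c-c'}\cdot\frac{r-q}{\operatorname{logit}r-\operatorname{logit}q},$$
extended continuously to $r=q$. The first factor is log-concave in $r$. The second is the harmonic mean, over $\theta\in[0,1]$, of the concave functions $r_\theta(1-r_\theta)$ with $r_\theta=q+\theta(r-q)$, so it is concave. Hence $\Omega$ is log-concave.

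If the peaks were out of order, a level between them would give $r_-<q<r_+$ with $\Omega(r_\pm)>\Omega(q)$. This contradicts log-concavity.

(b) Take $p=0$, $u_1=-A$, $u_2=B$ and $\mathcal X=[-A,B]$. Put $\ell=\log(1/c)$. At a level with success probability $q$, we have $f_1\le d(q|c)$ and $f_2\le(1-q)B$. Splitting at $1-q=\ell/(2B)$ gives, uniformly in $A$ as $B\to\infty$,
$$v_1\le\max\left\{\frac\ell2,\ d\Big(1-\frac{\ell}{2B}\,\Big|\,c\Big)\right\}=\ell-\Big(\frac\ell2+o(1)\Big)\frac{\log B}B.$$
Also, $f_2(0)\sim(1-c)B/2$, so a weight $O(1/B)$ at level $0$ makes the average of $f_2$ at least $\ell$. Put the remaining weight at $-A/2$, where $f_1\to\ell$ as $A\to\infty$. For $A$ large in terms of $B$, this gives $v_2\ge\ell-O(1/B)$. Thus $v_2>v_1$ for large $B$.

(c) Take the same set-up with $c=c'\in(0,1/2)$ and $A=B\to\infty$. Then $v_1\le d(\frac12|c)$. Mixing the levels $\pm A/2$ equally gives $v_2\ge\frac12d(1-c|c)-o(1)$. The ratio of these bounds tends to $2$ as $c\to1/2$. $\square$

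### Proof of Proposition 7

Put $c=1/100$, $q=F(z)$ and $y=\operatorname{logit}q$. Then $F'=q(1-q)/(c(1-q)+q)$, so
$$(\log F)'=\frac1{c+e^y},\qquad(\log(1-F))'=-\frac1{1+ce^{-y}}.$$
Both have negative derivative. The model is therefore a log-concave location model.

In (4) we have $A_q=1/(ce^{-y/2}+e^{y/2})$. Substitution shows that $\partial_xd(h(x,p)|h(x,u))$ has the sign of
$$y+\Lambda(\Delta)-\log c,\qquad\Lambda(\Delta)=\log\frac{\int_0^1\theta e^{\theta\Delta}d\theta}{\int_0^1(1-\theta)e^{\theta\Delta}d\theta}.$$
Here $\Lambda(0)=0$. Also $0<\Lambda'<1$, because $\Lambda'$ is the difference between the means of two laws on $[0,1]$ that are ordered by likelihood ratio. So $y+\Lambda(\Delta)$ lies between the two logits and is strictly increasing in each. Both logits decrease in $x$, and each increases in its own ability. For a large enough $\mathcal X$, every information curve is thus unimodal, with an interior peak that is strictly increasing in $p$ and $u$. This is Assumption 4.1 of [1].

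Let $q_0=1/50$, $p=0$, $u_1=-cT/q_0$ and $u_2=T/(1-q_0)$, with $T\to\infty$. We have $\log F(z)=z/c+o(1)$ as $z\to-\infty$, and $\log(1-F(z))=-z+o(1)$ as $z\to\infty$. Locally uniformly in $q=h(x,0)$, it follows that
$$f_1=\frac{Tq}{q_0}+e_1(q)+o(1),\qquad f_2=\frac{T(1-q)}{1-q_0}+e_2(q)+o(1),$$
where
$$e_1(q)=(1-q+q/c)\log(1-q),\qquad e_2(q)=(q+c(1-q))\log q.$$
With $J=q_0e_1+(1-q_0)e_2$, we obtain $q_0f_1+(1-q_0)f_2=T+J(q)+o(1)$.

The curves cross at some $q_T\to q_0$. By these expansions and unimodality, $f_1\le f_1(q_T)$ for $q\le q_T$, and $f_2\le f_2(q_T)$ for $q\ge q_T$. Hence $v_1=T+J(q_0)+o(1)$.

Now mix the levels with success probabilities $q_0\pm\eta$, using the weights that equalize the two averages. These weights tend to $1/2$, so
$$v_2\ge T+\tfrac12\big[J(q_0-\eta)+J(q_0+\eta)\big]+o(1).$$
Finally,
$$J''(q_0)=q_0\left[\frac1{1-q_0}-\frac{2-q_0}{c(1-q_0)^2}\right]+(1-q_0)\left[\frac1{q_0}-\frac{c(1+q_0)}{q_0^2}\right]>19.$$
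Thus $v_2>v_1$ for small $\eta$ and large $T$. $\square$

## Appendix B: Supporting lemmas

### Proof of Lemma 8

Put $\beta=\operatorname{logit}b-\operatorname{logit}q$ and $\Delta=\operatorname{logit}b-\operatorname{logit}a$. The function $k(s)=\operatorname{expit}'(\operatorname{logit}b-s)$ is strictly log-concave. By (8),
$$v=\int_0^\beta sk(s)\,ds=\int_\beta^\Delta(\Delta-s)k(s)\,ds,\qquad D=\int_0^\Delta(\Delta-s)k(s)\,ds=\Delta\int_0^\beta k.\tag{10}$$
Moreover, $N=\int_0^\infty\omega k$, with $\omega(s)=s$ in part (ii) and $\omega(s)=\min(s,\beta)$ in part (iii). In particular, $D\ge v$ and $N\ge v$.

**Part (i).** By symmetry, it suffices to show that $D\le4v$ when $q\ge1/2$. In that case $k$ increases on $[0,\beta]$, so $v\ge\frac\beta2\int_0^\beta k$. Also $k(\beta+s)\ge k(\beta-s)$ for $s\ge0$, so the two expressions for $v$ force $\Delta\le2\beta$. Hence $D\le4v$.

**Reduction to an exponential.** Choose $\tilde k(s)=ce^{-\gamma s}$, with $c,\gamma>0$, so that $\omega\tilde k$ and $\omega k$ have equal integrals on $(0,\beta)$ and equal integrals on $(\beta,\infty)$. This is possible because the ratio of the two integrals of $\omega\tilde k$ takes every positive value as $\gamma$ varies.

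The difference $k-\tilde k$ then vanishes at points $s_1<\beta<s_2$. By strict log-concavity, it is positive between these points and negative outside them. For every non-increasing function $m$ for which the integrals exist, subtracting $m(s_1)$ or $m(s_2)$ from $m$ shows that
$$\int_0^\beta m\omega(k-\tilde k)\le0\le\int_\beta^\infty m\omega(k-\tilde k).$$
Take $m=1/s$ on the left and $m=(\Delta-s)_+/\omega(s)$ on the right. This gives
$$\int_0^\beta k\le\int_0^\beta\tilde k,\qquad\int_\beta^\Delta(\Delta-s)\tilde k(s)\,ds\le v.$$

Now replace $k$ by $\tilde k$, and redefine $\Delta$ and $D$ by (10). The values $v$ and $N$ are unchanged, and neither $\Delta$ nor $D$ decreases. Since $DN/(D+N-v)$ is non-decreasing in $D$, it suffices to treat $\tilde k$.

Rescaling $s$ or $\tilde k$ multiplies $v,D,N$ by a common factor, so we may take $\tilde k(s)=e^{\beta-s}$. Then (10) reads
$$v=e^\beta-1-\beta,\qquad e^\beta=\frac\Delta{1-e^{-\Delta}},\qquad D=\Delta(e^\beta-1).$$

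**Part (ii).** Here $N=e^\beta$, so $(v,D,N)=(V_\Delta,D_\Delta,N_\Delta)$. The claim follows from the definition of $C^*$.

**Part (iii).** Here $N=e^\beta-1$. Since $\Delta/(1-e^{-\Delta})\ge1+\Delta/2$, we have $D\le2N^2$. Also,
$$v=\int_0^N\frac{t}{1+t}\,dt\ge\frac{N^2}{2(1+N)}.$$
Therefore
$$-3\le\frac Dv-4\le4N,\qquad-3\le\frac Nv-4\le\frac2N.$$
It follows that $(D-4v)(N-4v)\le9v^2$. The claim is equivalent to $(D-4v)(N-4v)\le12v^2$. $\square$

### Proof of Lemma 9

We first embed the two curves in a flow along which every divergence decreases. We then slow the flow near $b$ and show that this creates at most one peak for each pair of abilities.

**Step 1: a contracting flow.** Put $y_j=\operatorname{logit}r_j$, $\alpha=y_2-y_1$ and $\ell_j=\log A_{r_j}$. The function $S=\log\sigma$ is smooth, even and convex, with $S(0)=0$ and $|S'|<1/2$. By (4) and the hypothesis,
$$\zeta:=\ell_2-\ell_1-S(\alpha)>0\quad\text{on }\mathcal X.$$

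Choose a smooth function $Q$ on $\mathbb R$ with $Q(0)=0$, $Q(1)=1$ and $Q'>0$, such that $Q'\ge\max_{\mathcal X}\alpha/(2\zeta)$ outside $[0,1]$. Define
$$\ell(x,y)=\ell_1+S(\alpha)\theta+\zeta Q(\theta),\qquad\theta=\frac{y-y_1}\alpha.$$
Then $\ell(x,y_j)=\ell_j$. The derivative $\partial_y\ell$ exceeds $S(\alpha)/\alpha$ on $[y_1,y_2]$ and exceeds $1/2$ elsewhere.

Consider an interval of length $t>0$ whose overlap with $[y_1,y_2]$ has length $t_0$. Across it, $\ell$ rises by more than
$$t_0S(\alpha)/\alpha+(t-t_0)/2\ge S(t_0)+(t-t_0)/2\ge S(t).$$
Consequently,
$$G_0(x,y,z)=\frac{\ell(x,z)-\ell(x,y)+S(z-y)}{z-y}$$
is positive. It extends smoothly to $z=y$, with value $\partial_y\ell>0$.

Put $w(x,y)=2\cosh(y/2)e^{\ell(x,y)}$. Both $y_1$ and $y_2$ solve $dy/dx=-w(x,y)$.

**Step 2: the response function.** Let $B=\operatorname{logit}b$. For a large constant $K$, let $\chi(y)=1-e^{-K(B-y)}$. For each ability $t\in[y_1(\underline x)-1,B)$, solve
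$$\frac{dy}{dx}=-w(x,y)\chi(y),\qquad y(\underline x)=t,$$
and set $h(x,t)=\operatorname{expit}y(x)$.

The function $w$ increases in $y$ below $y_1$, so it is bounded on $\mathcal X\times(-\infty,B]$. The constant $B$ is itself a solution. All the solutions above therefore exist on $\mathcal X$ and stay in an interval $[Y,B)$ that does not depend on $K$. They decrease strictly and cannot cross, so Assumption R holds.

On the compact range $x\in\mathcal X$, $y,z\in[Y,B]$, we have $G_0\ge\gamma$ and $w\ge\gamma$ for some $\gamma>0$. Choose $M$ to bound both $|\partial_zG_0|$ and $|dG_0/dx|$ along every pair of solutions. Since $0<\chi<1$, the constants $\gamma$ and $M$ can be chosen independently of $K$.

Let $\kappa=-(\log\chi)'$. Direct calculation gives
$$\chi\kappa=K(1-\chi),\qquad\chi=\frac K{K+\kappa},\qquad\kappa'\ge K\kappa>0.\tag{11}$$
Write $\bar\kappa(y,z)$ for the average of $\kappa$ between $y$ and $z$. By (4), along two distinct solutions $y,z$, the derivative of $d(\operatorname{expit}y|\operatorname{expit}z)$ has the sign of $-G$, where
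$$G=G_0(x,y,z)-\bar\kappa(y,z).$$

**Step 3: unimodality.** We bound $d\bar\kappa/dx$. Since $\bar\kappa$ is symmetric, we may assume for this bound that $z-y=l>0$. The partial derivatives of $\bar\kappa$ are $(\bar\kappa-\kappa(y))/l$ and $(\kappa(z)-\bar\kappa)/l$, and both are nonnegative. Using (11), $\chi(z)=\chi(y)e^{-\bar\kappa l}$ and $\bar\kappa\ge\kappa(y)$, we obtain
$$\begin{aligned}
-\frac{d\bar\kappa}{dx}&\ge\frac\gamma l\Big[\chi(y)(\bar\kappa-\kappa(y))+\chi(z)(\kappa(z)-\bar\kappa)\Big]\\
&=\frac\gamma l(K+\bar\kappa)\big(\chi(y)-\chi(z)\big)\\
&\ge\gamma K\,\frac{1-e^{-\bar\kappa l}}l.
\end{aligned}$$
At a zero of $G$ we have $\bar\kappa=G_0\ge\gamma$. Since $l\le B-Y$, at such a zero
$$\frac{dG}{dx}\ge\gamma K\,\frac{1-e^{-\gamma(B-Y)}}{B-Y}-M.$$
For large $K$ this is positive, for all pairs of solutions at once. So $G$ has at most one zero, where it passes from negative to positive. This is the unimodality in Assumption U.

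**Step 4: order of the peaks.** Suppose that the peaks are out of order for some three abilities. At a level between the two peaks, let their logits be $z_-<y<z_+$. Then $G(x,y,z_-)<0<G(x,y,z_+)$.

Put $l_\pm=|z_\pm-y|$. From $\kappa'\ge K\kappa$,
$$\bar\kappa(y,z_+)\ge\kappa(y)\Big(1+\frac{Kl_+}2\Big),\qquad\bar\kappa(y,z_-)\le\kappa(y)\frac{1-e^{-Kl_-}}{Kl_-}\le\frac{\kappa(y)}{1+Kl_-/2}.$$
It follows that
$$1+\frac K2(l_++l_-)\le\frac{\bar\kappa(y,z_+)}{\bar\kappa(y,z_-)}<\frac{G_0(x,y,z_+)}{G_0(x,y,z_-)}\le1+\frac M\gamma(l_++l_-).$$
This is impossible when $K>2M/\gamma$.

**Step 5: approximation.** Take $u_1=y_1(\underline x)$ and $p=y_2(\underline x)$. As $K\to\infty$, $\chi\to1$ uniformly on $(-\infty,p]$. The solutions starting from $u_1$ and $p$ therefore converge uniformly to $y_1$ and $y_2$.

Fix a large $K$. As $u_2\uparrow B$, the solution starting from $u_2$ converges uniformly to the constant $B$. Choose $u_2$ close to $B$ and take $\mathcal P=[u_1-1,(u_2+B)/2]$. $\square$

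### The value of $C^*$

**Lemma 10.** *$4.080<C^*\le4.085$.*

**Proof.** Direct evaluation gives $R(1/4)=4.0807\ldots$. For the upper bound, put $t=\Delta/2$. Then
$$N_\Delta=t+t\coth t,\qquad V_\Delta=(t\coth t-1)+\log\frac{\sinh t}t.$$
The partial fraction expansion of $\coth$ gives $t^2/3-t^4/45\le t\coth t-1\le t^2/3$. Dividing by $t$ and integrating bounds the logarithm. Thus
$$\frac{t^2}2\Big(1-\frac{t^2}{18}\Big)\le V_\Delta\le\frac{t^2}2,\qquad N_\Delta\le1+t+\frac{t^2}3,\qquad D_\Delta\le2t^2\Big(1+\frac t3\Big).$$
The expression $DN/(D+N-V)$ increases in each variable when $D,N\ge V$. For $t\le3/2$ we obtain
$$\frac{R(\Delta)}4\le\frac{1+\frac43t+\frac23t^2+\frac19t^3}{(1-\frac{t^2}{18})(1+t+\frac{11}6t^2+\frac23t^3)}\le1+\frac{3t-10t^2}{9+9t+16t^2+t^3}.$$
The last fraction is below $\lambda=17/800$, because the quadratic $(10+16\lambda)t^2-(3-9\lambda)t+9\lambda$ has negative discriminant. So $R\le4.085$ in this range.

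For $t\ge3/2$ we have $N_\Delta\ge3$, and $R\le N_\Delta/V_\Delta\le3/(2-\log3)<4$. $\square$

### The normal hazard rate

**Lemma 11.** *The function $\rho=\phi/(1-\Phi)$ satisfies $0<\rho'<1$ and $0<\rho''\le2/(3\sqrt3)$.*

The first three inequalities are in [12]. We include a proof of all four.

**Proof.** We have $\rho'=\rho(\rho-z)$, where $\rho-z=E[Z-z\mid Z>z]>0$. Also $1-\rho'=\operatorname{Var}(Z\mid Z>z)>0$. Two further differentiations give
$$\rho'''=(2\rho-z)\rho''-2\rho'(1-\rho'),\qquad 2\rho-z=\rho+(\rho-z)\ge2\sqrt{\rho'}.$$

Wherever $\rho''\le0$, we have $\rho'''<0$. From such a point onward $\rho''$ would be negative and decreasing, contradicting $\rho'>0$.

Next, $\sqrt t(1-t)\le2/(3\sqrt3)$ on $[0,1]$. Wherever $\rho''>2/(3\sqrt3)$, we therefore have $\rho'''>0$. From such a point onward $\rho''$ would be increasing, contradicting $\rho'<1$. $\square$
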